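# Running the Collapsed Gibbs Sampler in Parallel, With Applications to Missing Data and Gene Regulation Problems

Claude

*Autonomous unpublished manuscript*

Integrating the parameter out of a data augmentation scheme makes the imputations dependent, and the resulting collapsed Gibbs sampler is usually regarded as inherently serial. This article shows how to simulate it exactly in few parallel *rounds*, where a round evaluates at most $m$ full conditional distributions. For any target with $n$ components, a systematic sweep started in equilibrium takes at most $7\lceil n/m\rceil+24D$ rounds on average, where $D$ is the mutual information between consecutive sweeps. Grouping and collapsing never increase $D$. For the predictive update, $D$ is at most the posterior information between the parameter and the missing data. For random scans, a similar bound holds away from equilibrium with no mixing assumption: the log trace of the sweep operator replaces $D$, and the initial relative entropy is charged once. For iid models of effective dimension $d$, an equilibrium sweep takes $O(\sqrt{1+d})$ rounds, on average over data from the model and over sample sizes between $N$ and $2N$. Among algorithms that use only full conditionals, the linear and square-root laws for systematic sweeps are optimal in the worst case, up to logarithmic factors.

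KEY WORDS: Data augmentation; Dirichlet process; Dual total correlation; Markov chain; Predictive distribution; Speculative sampling.

## 1. INTRODUCTION

In data augmentation (Tanner and Wong 1987), the missing values $z_1,\ldots,z_n$ are independent given the parameter $\theta$, so they can all be drawn at once. Liu (1994) proposed integrating out $\theta$ and drawing each $z_i$ from its predictive distribution given the others. He also pointed to a conflict between simple updates and fast convergence. On parallel hardware the conflict looks severe, because each predictive draw must wait for the one before it.

The usual remedies change the Markov chain. Newman et al. (2009) updated from stale counts, which alters the equilibrium distribution. Magnusson et al. (2018) restored some of the collapsed parameters. Williamson, Dubey, and Xing (2013) added auxiliary variables to Dirichlet process mixtures. Liu and Yin (2022) instead simulated a random-scan chain exactly, performing $Tn$ updates in $O(T+\log n)$ parallel steps when its worst-case Dobrushin influence matrix has bounded norm. When that condition holds, their bound can be better than ours. But the norm can be of order $n$ even for normal data, where one extreme imputation can change the other predictive distributions almost completely.

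This article gives guarantees that need no smoothness, sparsity, influence bound, or rapid mixing. To state them, let $\pi_i(\cdot\mid X)$ be a fixed version of the full conditional of component $i$. A *query* supplies $(i,X)$ and returns this distribution. A *round* is a batch of at most $m$ simultaneous queries. The serial sampler uses $n$ rounds per sweep. We obtain the following results.

1. For every data set, an equilibrium sweep of the collapsed sampler takes $O(\lceil n/m\rceil+I)$ expected rounds, where $I$ is the posterior mutual information between $\theta$ and the missing data.
2. For discrete missing data summarized by $d$ counts, each at most $n$, a random scan takes $O(n/m+d\log n)$ expected rounds per $n$ updates when $m\le n/6$. This holds for every data set and every starting point of positive probability, apart from a one-time cost.
3. For iid models of effective dimension $d$, an equilibrium sweep takes $O(\sqrt{1+d})$ rounds and $O(n)$ queries, on average over the data and over a range of sample sizes. No averaging over sample sizes is needed for directed graphical models with Dirichlet priors or for Dirichlet process mixtures.
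4. No algorithm that relies only on queries improves the worst-case dependence in the first or third result by more than a logarithmic factor.

The procedure guesses many updates and then checks them together, as in speculative decoding (Leviathan, Kalman, and Matias 2023). The checking rule is the *block verification* of Sun et al. (2025), who proved its exactness.

Our analysis is closest to those of Anari, Gao, and Rubinstein (2024) and Anari et al. (2025), who combined product guesses with entropy estimates. The latter sampled any distribution on $\{0,1\}^n$ in $\tilde O(\sqrt n)$ rounds. Their oracle, however, conditions on arbitrary subsets and integrates out all remaining components, which is the computation that Gibbs sampling is meant to avoid. Our contribution is to bound the cost of a Gibbs chain using full conditionals alone.

Section 2 describes the procedure and the results for missing data. Section 3 gives three examples. Section 4 treats the general Gibbs sampler and gives the lower bounds. Section 5 considers DNA binding sites. The theorems are proved in the Appendix.

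## 2. BAYESIAN MISSING DATA PROBLEMS

Let the complete observations $x_i=(y_i,z_i)$ be independent given $\theta$. The vector $Y=(y_1,\ldots,y_n)$ is observed and $Z=(z_1,\ldots,z_n)$ is missing. We assume that the posterior is proper. The collapsed sampler has target $\pi(Z\mid Y)$ and draws $z_i$ from $\pi(z_i\mid Z_{[-i]},Y)$. A *systematic sweep* visits $1,\ldots,n$ in turn. A *random scan* chooses the indices independently and uniformly.

All spaces are standard Borel, logarithms are natural, and $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information.

### 2.1 A Parallel Predictive Update

Divide the scheduled updates into consecutive *blocks* of length $m$, the last possibly shorter. At the start of a block, use one round to compute, for every update in it, the full conditional at the current state. These distributions are the *drafts*. They remain fixed throughout the block.

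Suppose that $b$ updates of the block remain, with drafts $q_1,\ldots,q_b$. Let $p_j(\cdot\mid u_1,\ldots,u_{j-1})$ be the distribution that the serial sampler would use for the $j$th of them if the preceding draws were $u_1,\ldots,u_{j-1}$. A *pass* has three steps.

*Step 1.* Draw $u_j\sim q_j$ independently. In one round, obtain $p_j=p_j(\cdot\mid u_1,\ldots,u_{j-1})$ for all $j$.

*Step 2.* Put $w_0=1$ and

$$
w_j=\min\Big\{1,\;w_{j-1}\frac{p_j(u_j)}{q_j(u_j)}\Big\},\qquad r_j=\int (w_jp_{j+1}-q_{j+1})^+ .
$$

Independently mark each $j\in\{0,\ldots,b-1\}$ with probability $r_j/(r_j+1-w_j)$, reading $0/0$ as 1. Mark $b$ with probability $w_b$. Let $\tau$ be the largest marked index; the index 0 is always marked.

*Step 3.* Keep $u_1,\ldots,u_\tau$. If $\tau<b$, make update $\tau+1$ by drawing from $(w_\tau p_{\tau+1}-q_{\tau+1})^+/r_\tau$. In this case we say that the pass ends in a *cut*.

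Passes are repeated until the block is finished. Each completes at least one update. For a random scan, we first perform $\ell$ updates serially, with $\ell$ uniform on $\{0,\ldots,m-1\}$, and form the blocks after that.

Steps 2 and 3 require integration and sampling for a single component. For finite-valued components these are finite sums, and otherwise we take them as available operations. When the predictive distributions depend on an additive sufficient statistic, one parallel prefix sum supplies the statistics for all the queries in Step 1. The $w_j$ can likewise be computed by prefix products and maxima.

### 2.2 The Number of Rounds

The output has exactly the law of the serial sampler, from any starting point (Lemma 1). Its convergence rate and autocovariances are therefore unchanged, and only its cost needs study.

**Theorem 1 (Every data set).** Fix $Y$, and let $I_Y$ be the mutual information between $\theta$ and $Z$ under the posterior.

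(a) A systematic sweep started from $\pi(Z\mid Y)$ takes at most

$$
7\lceil n/m\rceil+24I_Y
$$

rounds in expectation.

(b) Suppose that $Z$ is discrete and that $\pi(\theta\mid Y,Z)$ depends on $Z$ through a statistic with at most $V$ values. Then $I_Y\le\log V$. If also $m\le n/6$, then $Tn$ random-scan updates from any $Z^{(0)}$ of positive posterior probability take at most

$$
m+7\lceil Tn/m\rceil+168\Big\{T\log V+2\log\frac1{\pi(Z^{(0)}\mid Y)}\Big\}
$$

rounds in expectation.

Part (a) reduces the number of rounds by a factor of order $m$, with $O(n)$ queries in all, until $m$ reaches $n/(1+I_Y)$. If $(\theta,Z)$ is jointly normal given $Y$, then

$$
I_Y=-\frac12\sum_j\log(1-\lambda_j),
$$

where the $\lambda_j$ are the fractions of missing information. There is one term for each parameter, however many values are missing.

A better bound holds when the data come from the model. Let $\theta$ have a proper prior and let the $x_i$ be iid given $\theta$. The division of $x_i$ into observed and missing parts may depend on $i$. Define

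$$
c_k=I(x_{k+1};x_{k+2}\mid x_1,\ldots,x_k),\qquad g_k=I(x_{k+1};\theta\mid x_1,\ldots,x_k).
$$

The number $g_k$ is the Bayes risk, under Kullback–Leibler loss, of estimating the sampling distribution from $k$ complete observations. Any estimator therefore gives an upper bound on it. We regard $kg_k$ as an effective dimension.

**Theorem 2 (Square-root law).** Draw $Y$ from the model, and start a systematic sweep from $\pi(Z\mid Y)$. In each of the following cases, the expected number of rounds is at most $70\sqrt{1+d}$.

(a) We have $c_k\le d/(k+1)^2$ for all $k$, the sample size $n$ is arbitrary, and $m=\lceil n/(2\sqrt{1+d})\rceil$.

(b) We have $Ng_{\lfloor N/2\rfloor}\le d$, the sample size is uniform on $\{N+1,\ldots,2N\}$, and $m=\lceil N/(2\sqrt{1+d})\rceil$.

The expected number of queries is $O(n)$ in (a) and $O(N)$ in (b).

Part (b) imposes no regularity on the model and no limit on the fraction of missing information.

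## 3. SOME EXAMPLES

Throughout this section, the data come from the model and the sweep starts in equilibrium.

### 3.1 Multivariate Normal Data With Missing Entries

Let $x_i\sim N_p(0,\Sigma)$, with any proper prior and any fixed pattern of missing entries. Estimate $\Sigma$ by $\hat\Sigma=k^{-1}\sum_{i\le k}x_ix_i^T$. For $k>p+1$,

$$
E\operatorname{tr}(\hat\Sigma^{-1}\Sigma)=\frac{pk}{k-p-1},\qquad E\log\det(\hat\Sigma\Sigma^{-1})\le0,
$$

the second relation by Jensen's inequality. Hence $g_k\le p(p+1)/\{2(k-p-1)\}$.

For $N\ge4p+6$, Theorem 2(b) applies with $d=2p(p+1)$. Averaged over sample sizes in $(N,2N]$, a sweep takes $O(p)$ rounds, however large $N$ is.

### 3.2 Discrete Graphical Models

Consider a directed graphical model with $d$ free parameters and independent Dirichlet priors on the rows of its conditional probability tables. The predictive distribution $P_k$ after $k$ observations is the model whose rows are the posterior means, and $c_k=E\,\mathrm{KL}(P_{k+1}\|P_k)$. This divergence is a sum over rows, each weighted by its probability of use under $P_{k+1}$.

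Take a row with $r$ entries, posterior mean $t$, and posterior Dirichlet total $a$. Suppose that it has been used $M$ times, so that $a\ge M$. If $x_{k+1}$ uses it and produces symbol $s$, the row changes by chi-squared divergence $(t_s^{-1}-1)/(a+1)^2$. The weight of the row depends only on ancestral nodes, and given those nodes, $s$ has law $t$. Averaging over $s$ therefore gives at most $(r-1)/(M+1)^2$.

Let $\rho$ be the probability, given $\theta$, that an observation uses this row. Then $M$ is binomial$(k,\rho)$ given $\theta$, and the contribution of the row to $c_k$ is at most

$$
(r-1)E\frac{\rho^2}{(M+1)^2}\le(r-1)E\frac{2\rho^2}{(M+1)(M+2)}\le\frac{2(r-1)}{(k+1)(k+2)}.
$$

Thus $c_k\le2d/(k+1)^2$. For every $n$ and every fixed pattern of hidden nodes, a sweep takes at most $70\sqrt{1+2d}$ rounds on average.

### 3.3 Dirichlet Process Mixtures

Let $F$ have a Dirichlet process prior with a nonatomic base measure of total mass $a$. Let the $\zeta_i$ be iid from $F$, and let $y_i$ be drawn given $\zeta_i$ from an arbitrary kernel. The sampler of Escobar (1994) integrates out $F$ and updates the $\zeta_i$. Here the mutual information is infinite, but Lemmas 2 and 3 of the Appendix apply directly.

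Let $i$ be the $j$th member of its block. Let $P$ be the Pólya predictive distribution of $\zeta_i$ given the other $n-1$ values. Let $P'$ be the one given only the $k=n-j$ values that remain after omitting the earlier members of the block. Write $h$ for Hellinger distance, as defined in the Appendix.

Conditionally on those $k$ values, $P$ has mean $P'$. At each of their $C$ distinct atoms, the beta-binomial variance formula gives

$$
E(P-P')^2/P'\le(j-1)/k^2.
$$

The nonatomic part loses mass at most $a(j-1)/k^2$, and new atoms gain the same mass on average. Since $EC\le1+a(1+\log n)$,

$$
Eh^2(P,P')\le\frac{b_n(j-1)}{2k^2},\qquad b_n=1+a(3+\log n).
$$

Conditioning on $y_i$ multiplies this bound by at most 4. To see this, consider the joint laws of $(\zeta_i,y_i)$ under $P$ and $P'$, which are at distance $h(P,P')$. Replacing the $y_i$-marginal of the second by that of the first moves it by at most $h(P,P')$, and the triangle inequality applies.

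By Lemmas 2 and 3, a sweep therefore takes at most

$$
7\lceil n/m\rceil+\frac{96\,nb_n(m-1)}{(n-m)^2}
$$

expected rounds. For every $n\ge2$, the choice $m=\lceil n/(2\sqrt{b_n})\rceil$ gives $O(\sqrt{1+a\log n})$ rounds. The constant does not depend on the kernel or its dimension.

## 4. PARALLEL UPDATING IN A GENERAL GIBBS SAMPLER

Now let $X=(x_1,\ldots,x_n)$ have an arbitrary distribution $\pi$. For consecutive sweeps $X^{(0)},X^{(1)}$ of the stationary systematic-scan chain, define

$$
D=I(X^{(0)};X^{(1)}).
$$

Liu (1994) considered three schemes: the standard sampler, the sampler that groups $x_{n-1}$ with $x_n$, and the sampler that integrates out $x_n$. Write $D_s$, $D_g$, and $D_c$ for their values of $D$. His comparison was in terms of maximal correlation. We use mutual information and do not rely on that comparison.

**Theorem 3 (Three schemes and their parallel cost).** For every $\pi$,

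$$
D=\sum_{i=1}^{n-1}I(x_i;x_{>i}\mid x_{<i}),\qquad D_c\le D_g\le D_s. \tag{1}
$$

A systematic sweep started from $\pi$ takes at most $7\lceil n/m\rceil+24D$ rounds in expectation.

The sum in (1) is the *dual total correlation* of Han (1975). Austin (2020) related it to mixtures of product measures, and Chen, Cong, and Li (2025) used it to bound the error of parallel unmasking in diffusion models. By Theorem 3, collapsing can only improve the general guarantee on the number of rounds.

To leave equilibrium, suppose that $\pi$ has a density with respect to a product of $\sigma$-finite measures, and put

$$
\kappa=\log\int_{\{\pi>0\}}\prod_{i=1}^n\pi_i(x_i\mid X)\,dX.
$$

On a finite space, the product is the probability that a sweep leaves $X$ unchanged. Thus $e^\kappa$ is the *trace* of the systematic-scan transition matrix. Inequality (A.2) below shows that $D\le\kappa$.

**Theorem 4 (Arbitrary start).** Let $m\le n/6$, and let the initial state have law $\mu$. Then $Tn$ random-scan updates take at most

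$$
m+7\lceil Tn/m\rceil+168\{T\kappa+2\,\mathrm{KL}(\mu\|\pi)\}
$$

rounds in expectation.

The chain may be reducible, or it may remain in a mode of negligible probability for the whole run. The initial relative entropy is still paid only once.

For the converse, call a randomized algorithm a *simulator* if it meets two conditions. First, it is given the current state and any observed data, but it learns about the target only through rounds of at most $m$ queries. Second, for every target and every state in its support, its output is within $1/100$ in total variation of the result of a systematic sweep.

**Theorem 5 (Lower bounds).** There is an absolute constant $\gamma>0$ such that the following hold for every simulator.

(a) For $1\le k\le n$, there is a distribution on $\{0,1\}^n$ with $D\le\kappa\le k\log2$ on which the expected number of rounds, from equilibrium, is at least $\gamma k/\log(2mk)-1$.

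(b) For $1\le d\le N$, there is an iid missing data model with $Ng_{\lfloor N/2\rfloor}\le d$ on which the expected number of rounds, averaged as in Theorem 2(b), is at least $\gamma\sqrt d/\log(2md)-1$.

## 5. THE BINDING SITE PROBLEM

In the alignment model of Liu (1994), each of $n$ DNA sequences of length $L$ contains a site of width $J$ at an unknown position $z_i$. The positions are independent given the base frequencies of the motif. Integrating out those frequencies under uniform priors gives

$$
\pi(Z\mid Y)\propto\prod_{j=1}^J\ \prod_{a\in\{A,C,G,T\}}n_{ja}(Z)!,
$$

where $n_{ja}$ counts base $a$ in column $j$ of the alignment.

The table of counts takes at most $(n+1)^{3J}$ values. For any collection of sequences, Theorem 1(a) therefore bounds the expected cost of an equilibrium sweep by

$$
7\lceil n/m\rceil+72J\log(n+1)
$$

rounds. Inserting Metropolis shift moves between sweeps does not affect this bound, since they preserve the posterior.

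Shifted alignments can trap the unmodified sampler, so a bound that does not assume equilibrium is also needed. Each column contributes a factor between $n!\,4^{-n}$ and $n!$, and hence $\pi(Z\mid Y)\ge L^{-n}4^{-nJ}$. By Theorem 1(b), with $m\le n/6$, a run of $Tn$ random-scan updates from any alignment takes

$$
O\{T(n/m+J\log n)+n(J+\log L)\}
$$

expected rounds. These bounds say nothing useful about the 18 sequences of the original study. They apply to large collections, for which the long-run number of rounds per sweep grows only logarithmically with $n$ when $m$ is of order $n/(J\log n)$.

## APPENDIX: MATHEMATICAL PROOFS

Let $h^2(p,q)=1-\int\sqrt{pq}$. We use the standard facts that $h$ is a metric, that $h^2$ is convex in each argument and decreases under marginalization, and that $2h^2\le\mathrm{KL}$. For $i\notin A$, let $X_{[-A,-i]}$ denote the components outside $A\cup\{i\}$.

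Consider one pass, and take the densities of $p_j$ and $q_j$ with respect to their sum. Along a path $u_1,\ldots,u_b$, put

$$
P_j=\prod_{l\le j}p_l(u_l),\qquad Q_j=\prod_{l\le j}q_l(u_l),\qquad L_j=P_j/Q_j,\qquad M_j=\max_{0\le l\le j}L_l,
$$

with $L_0=1$. The first lemma expresses the exactness result of Sun et al. (2025) in terms of a stopping time.

**Lemma 1.** A pass has the same law as the following experiment. Draw $U$ uniformly from $(0,1)$, run the serial sampler independently of $U$, and cut at the first $j\le b$ with $L_j>1/U$, if there is one. Consequently the parallel procedure is exact.

*Proof.* We show by backward induction that $\Pr(\tau\ge j\mid u_{\le j})=w_j$. This holds for $j=b$. If it holds for $j+1$, then

$$
\Pr(\tau\ge j+1\mid u_{\le j})=\int\min(q_{j+1},w_jp_{j+1})=w_j-r_j.
$$

Given $u_{\le j}$, the mark at $j$ is independent of the later marks. Hence $\Pr(\tau=j\mid u_{\le j})=r_j$, which completes the induction.

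The recursion for $w_j$ gives $w_j=L_j/M_j$. An output that ends in a cut at $j+1$ therefore has density

$$
Q_j(w_jp_{j+1}-q_{j+1})^+=\Big(\frac{P_{j+1}}{M_j}-Q_{j+1}\Big)^+=P_{j+1}\Big(\frac1{M_j}-\frac1{M_{j+1}}\Big).
$$

An output with no cut has density $Q_bw_b=P_b/M_b$. These are the densities in the stated experiment. Successive passes thus divide a serial run at randomized stopping times, which does not change its law. ∎

**Lemma 2.** Let $S=\sum_jh^2(p_j,q_j)$, summed over a block along the path of the serial sampler. The block takes at most $7+12ES$ rounds in expectation.

*Proof.* Use the representation in Lemma 1, and condition on the history before a pass. Put $R_j=L_j^{-1/2}$ and $h_j=h(p_j,q_j)$. Then $R_j=R_{j-1}\eta_j$, where $\eta_j=\{q_j(u_j)/p_j(u_j)\}^{1/2}$. Given the past, $E\eta_j=1-h_j^2$ and $E\eta_j^2\le1$.

Let $\psi(R)=\{(1-R)^+\}^2$. If $R\le1$, then

$$
E\psi(R\eta_j)\le E(1-R\eta_j)^2\le\psi(R)+2h_j^2.
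$$

If $R>1$, then $E\psi(R\eta_j)\le E(1-\eta_j)^2\le2h_j^2$. So $\psi(R_j)-2\sum_{l\le j}h_l^2$ is a supermartingale starting at zero, also when $U$ is known.

Let $\sigma$ be the length of the pass. At a cut, $\psi(R_\sigma)\ge(1-\sqrt U)^2$. Optional stopping gives

$$
\frac16=E(1-\sqrt U)^2\le2E\sum_{j\le\sigma}h_j^2+\Pr(\text{no cut}).
$$

Sum this inequality over the passes that occur. At most one of them has no cut, so their expected number is at most $6+12ES$. One further round computes the drafts. ∎

**Lemma 3.** Consider a stationary systematic sweep. Let $A_i$ be the set of members of $i$'s block that precede $i$. For any distribution $\nu_i$ for component $i$ that depends only on $X_{[-A_i,-i]}$,

$$
Eh^2(p_i,q_i)\le4E_\pi h^2\{\pi_i(\cdot\mid X),\nu_i\}.
$$

In particular, the expected number of rounds in the sweep is at most

$$
7\lceil n/m\rceil+24\sum_iI(x_i;x_{A_i}\mid X_{[-A_i,-i]}). \tag{A.1}
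$$

*Proof.* The state at the start of the block and the state just before updating $i$ both have law $\pi$. They agree outside $A_i$, so they give the same $\nu_i$. The triangle inequality through $\nu_i$ proves the first assertion. For the second, take $\nu_i=\pi(x_i\mid X_{[-A_i,-i]})$, and use $2h^2\le\mathrm{KL}$ and Lemma 2. ∎

### Proof of Theorem 3

Write $X$ and $X'$ for consecutive sweeps. Given $(x'_{<i},x_{>i})$, the draw $x'_i$ is independent of $x_{\le i}$. The chain rule therefore gives

$$
I(X;X')=\sum_iI(x'_i;x_{>i}\mid x'_{<i}).
$$

Each intermediate state $(x'_{\le i},x_{>i})$ has law $\pi$, which proves the formula in (1). Grouping deletes its last term. Collapsing also removes $x_n$ from $x_{>i}$ in each remaining term. Hence $D_c\le D_g\le D_s$.

For $l<i$, put $a_{li}=I(x_l;x_i\mid x_{<l},x_{>i})\ge0$. Two more applications of the chain rule give

$$
D=\sum_{l<i}a_{li},\qquad I(x_i;x_{A_i}\mid X_{[-A_i,-i]})=\sum_{l\in A_i}a_{li}.
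$$

So the sum in (A.1) is at most $D$. ∎

### Proof of Theorem 2

Apply (A.1) to $\pi(Z\mid Y)$ and average over $Y$. If $i$ is the $j$th member of its block, the chain rule and exchangeability give

$$
I(z_i;z_{A_i}\mid Y,Z_{[-A_i,-i]})\le I(x_i;x_{A_i}\mid X_{[-A_i,-i]})=\sum_{k=n-j}^{n-2}c_k.
$$

The expected number of rounds is therefore at most

$$
7\lceil n/m\rceil+24n\sum_{k=n-m}^{n-2}c_k.
$$

In case (a), the sum has $m-1$ terms, each at most $4d/n^2$. The two parts of the bound are at most $21\sqrt{1+d}$ and $48\sqrt{1+d}$.

In case (b), we average over $n$, as in the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Each $c_k$ appears for at most $m-1$ sample sizes, and only indices $k\ge K=\lfloor N/2\rfloor$ appear. The chain rule and conditional independence given $\theta$ imply $\sum_{k\ge K}c_k\le g_K$. The average is thus at most

$$
7\lceil2N/m\rceil+48(m-1)g_K\le(35+24)\sqrt{1+d}.
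$$

If $m\ge2$, then $m\le2(m-1)$, and multiplying the round bounds by $m$ gives the query bounds. If $m=1$, there are at most $2n$ queries. ∎

### Proof of Theorem 4

We may assume that $\kappa$ and $\mathrm{KL}(\mu\|\pi)$ are finite. For a law $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$, put

$$
\delta_i(\nu)=E_\nu\mathrm{KL}\{\nu(x_i\mid X_{[-i]})\,\|\,\pi_i(\cdot\mid X)\},\qquad G(\nu)=\kappa+2\sum_i\delta_i(\nu).
$$

**Lemma 4.** Suppose that, in some ordering of the components, each set $A_i$ consists of predecessors of $i$. Then

$$
\sum_iE_\nu h^2\{\pi_i(\cdot\mid X),\nu(x_i\mid X_{[-A_i,-i]})\}\le G(\nu).
$$

*Proof.* Number the components in that ordering. By Jensen's inequality,

$$
\sum_iI_\nu(x_i;x_{<i}\mid x_{>i})=\sum_i\delta_i(\nu)+E_\nu\log\frac{\prod_i\pi_i(x_i\mid X)}{\nu(X)}\le\sum_i\delta_i(\nu)+\kappa. \tag{A.2}
$$

The triangle inequality through $\nu(x_i\mid X_{[-i]})$ bounds the $i$th term of the lemma by

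$$
\delta_i(\nu)+I_\nu(x_i;x_{A_i}\mid X_{[-A_i,-i]})\le\delta_i(\nu)+I_\nu(x_i;x_{<i}\mid x_{>i}).
$$

Now sum over $i$ and use (A.2). ∎

Let $i_1,i_2,\ldots$ be the scan indices and $X_t$ the state after $t$ updates. Let $\mu_t$ be the law of $X_t$ *given the indices*; it depends only on $i_1,\ldots,i_t$. Put $G_t=EG(\mu_t)$.

Updating component $i$ lowers the relative entropy by exactly $\delta_i(\mu_t)$, and $i_{t+1}$ is uniform and independent of $\mu_t$. Summing these decreases, in the spirit of the local stationarity argument of Liu et al. (2024), gives

$$
\frac1n\sum_{t<Tn}G_t\le T\kappa+2\,\mathrm{KL}(\mu\|\pi). \tag{A.3}
$$

Abbreviate $\pi_i(\cdot\mid X_t)$ to $\pi_i^t$. For a block that starts at time $s$, define

$$
f(t)=\sum_iEh^2(\pi_i^s,\pi_i^t)\le n.
$$

Update $t+1$ contributes $f(t)/n$ to $ES$ in Lemma 2. We claim that

$$
f(t)\le2G_s+3G_t+\frac3n\sum_{u=s}^{t-1}\{f(u)+4G_u\}. \tag{A.4}
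$$

Given the indices, let $u(i)$ be the last time in $(s,t]$ at which $i$ is updated, or $s$ if there is none. Let $A_i$ be the set of components updated in $(u(i),t]$. Components outside $A_i$ do not change during that interval, so

$$
\nu_i:=\mu_{u(i)}(x_i\mid X_{[-A_i,-i]})=\mu_t(x_i\mid X_{[-A_i,-i]}),
$$

and the conditioning values are the same at both times.

If $i$ is not updated in $(s,t]$, we use

$$
h^2(\pi_i^s,\pi_i^t)\le2h^2(\pi_i^s,\nu_i)+2h^2(\nu_i,\pi_i^t).
$$

If its last update is at $u>s$, we use

$$
h^2(\pi_i^s,\pi_i^t)\le3h^2(\pi_i^s,\pi_i^{u-1})+3h^2(\pi_i^{u-1},\nu_i)+3h^2(\nu_i,\pi_i^t).
$$

There are four kinds of terms to bound.

(i) Order the components by their last update, most recent first, with those not updated placed last. Lemma 4 applied to $\mu_t$ gives $E\sum_ih^2(\nu_i,\pi_i^t)\le G_t$.

(ii) All components that were not updated have the same set $A_i$. Place that set first and apply Lemma 4 to $\mu_s$. Their terms $h^2(\pi_i^s,\nu_i)$ have expected sum at most $G_s$.

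(iii) The index $i_u$ is uniform and independent of $(X_s,X_{u-1})$. So the term $h^2(\pi_{i_u}^s,\pi_{i_u}^{u-1})$ has expectation $f(u-1)/n$.

(iv) Fix all the indices except $i_u$. This fixes $\mu_{u-1}$ and $A=\{i_{u+1},\ldots,i_t\}$. Time $u$ is the last update of $i=i_u$ exactly when $i\notin A$. In that case,

$$
\nu_i=E_{\mu_{u-1}}\{\pi_i(\cdot\mid X)\mid X_{[-A,-i]}\}.
$$

Let $\tilde\nu_i=\mu_{u-1}(x_i\mid X_{[-A,-i]})$. Convexity gives $Eh^2(\nu_i,\tilde\nu_i)\le Eh^2(\pi_i^{u-1},\tilde\nu_i)$, and hence

$$
Eh^2(\pi_i^{u-1},\nu_i)\le4Eh^2(\pi_i^{u-1},\tilde\nu_i).
$$

Average over $i_u$ and apply Lemma 4 to $\mu_{u-1}$, with $A$ placed first. The expected contribution of time $u$ is at most $4G_{u-1}/n$.

These four estimates prove (A.4). Sum it over the times $t$ that immediately precede the updates of the block. Since $3m/n\le1/2$, rearranging gives

$$
\sum_tf(t)\le4mG_s+10\sum_tG_t.
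$$

Because of the random offset, each time $s<Tn$ starts a block with probability $1/m$, independently of the chain. The expected sum of $S$ over all blocks is therefore at most $14n^{-1}\sum_{t<Tn}G_t$. Lemma 2 and (A.3), together with the fewer than $m$ initial serial updates, finish the proof. ∎

### Proof of Theorem 1

Suppress $Y$ from the notation. Conditional independence gives $I(z_i;z_{>i}\mid z_{<i})\le I(z_i;\theta\mid z_{<i})$. Summing yields $D\le I_Y$, a known bound for mixtures of product measures (Austin 2020). Part (a) now follows from Theorem 3.

For (b), let $t(Z)$ be the statistic. Then $I_Y=I\{\theta;t(Z)\}\le\log V$. Bayes's formula gives

$$
E\{\log\pi(z_i\mid\theta)\mid Z\}-\log\pi(z_i\mid Z_{[-i]})=\mathrm{KL}\{\pi(\theta\mid Z)\,\|\,\pi(\theta\mid Z_{[-i]})\}\ge0.
$$

Summing over $i$ and applying Jensen's inequality,

$$
\prod_i\pi(z_i\mid Z_{[-i]})\le\int\pi(Z\mid\theta)\,\pi(d\theta\mid Z).
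$$

So the trace of the collapsed sampler is at most that of data augmentation. Collecting states according to the value of $t(Z)$ gives

$$
e^\kappa\le\sum_v\int\Pr\{t(Z)=v\mid\theta\}\,\pi(d\theta\mid t=v)\le V.
$$

Apply Theorem 4 with $\mu$ a point mass. ∎

### Proof of Theorem 5

For $k\ge4$, let $\xi_1,\ldots,\xi_{2^k}$ be independent uniform points of $\{0,1\}^k$. Let $W(x)$ count those equal to $x$, and put $\pi=2^{-k}W$. A query is answered from the weights of two adjacent points, with a uniform answer if both weights vanish.

**Lemma 5.** Let $\ell=\lceil10\log(200mk^2)\rceil$. On this random target, a simulator started in equilibrium uses at least $\lfloor k/(32\ell)\rfloor/100$ rounds in expectation.

*Proof.* By symmetry, we may take the starting state to be $X=\xi_1$. Call a point *open* if its weight is positive. Define the *trail* of a point $v$ to be the sequence of points $(v_{\le i},x_{>i})$, over the indices $i$ with $v_i\ne x_i$. These points are distinct and differ from $X$. The trail of any one of them is an initial segment of the trail of $v$. Call $v$ *good* if its trail has at least $k/32$ points and all are open.

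The trail of a true sweep is open. By stationarity, each step flips its component with probability at least half the probability that $X$ and a specified neighbor both have weight 1. This is

$$
\tfrac12(1-2^{-k})(1-2^{1-k})^{2^k-2}\ge\tfrac{15}{32}e^{-2}>\tfrac1{16}.
$$

The expected number of flips is thus at least $k/16$, so the result of the sweep is good with probability at least $1/32$. The simulator's output is therefore good with probability greater than $0.02$.

Put $R=\lfloor k/(32\ell)\rfloor$. There is nothing to prove if $R=0$. Otherwise, run the simulator for at most $R-1$ rounds, revealing both weights for each query. If it has stopped, use one more round to reveal the trail of its output. At most $2mkR\le2mk^2$ points are revealed, and this is at most $2^{k-1}$ because $k\ge32\ell$.

Given any such revealed weights, the unlocated $\xi_l$ are independent and uniform on the remaining points. A newly revealed point other than $X$ is therefore open with conditional probability at most

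$$
1-(1-2^{1-k})^{2^k}<0.9.
$$

For a point $v$ first revealed in a given round, consider the points of its trail that are also first revealed in that round. This set is determined before the answers arrive. If it has at least $\ell$ members, they are all open with conditional probability at most $0.9^\ell$. The probability that this happens for some $v$ is at most $2mk^2(0.9)^\ell\le0.01$.

A good output has at least $R\ell$ trail points, so some round must have revealed at least $\ell$ of them. The last of those points would be such a $v$. Hence the simulator produces a good output within $R-1$ rounds with probability at most $0.01$. It must use at least $R$ rounds with probability at least $0.01$. ∎

For part (a), append $n-k$ constant components. The support has at most $2^k$ points, so $\kappa\le k\log2$. Some realization of the target attains the average in Lemma 5. Small values of $k$ are covered by decreasing $\gamma$.

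For part (b), put $s=\lfloor\sqrt d\rfloor$. Again we may suppose that $s\ge128$. Let $\theta_1,\ldots,\theta_s$ be independent, with $\theta_j$ uniform on $\{1,\ldots,2^j\}$.

An observation has $y=(j,u)$, independent of $\theta$. Each label $j\in\{1,\ldots,s\}$ has probability $s/(8N)$, and the label is 0 otherwise. The tag $u$ is independent and uniform on a finite set so large that $2N$ tags are distinct with probability at least $7/8$. The missing part is $z=\varphi(j,u,\theta_j)$ when $j\ge1$, and $z=0$ otherwise. The table $\varphi$ specifies the model, and we fill it with independent fair bits.

For every table, the $g_k$ are nonincreasing and their sum is at most the entropy $H(\theta)$. Hence

$$
Ng_{\lfloor N/2\rfloor}\le2H(\theta)=s(s+1)\log2\le d.
$$

Fix $n\in(N,2N]$. Let $n_j$ be the number of observations with label $j$, and let $B$ count the labels $j\in[s/16,s]$ with $n_j=j$. The counts $n_1,\ldots,n_s$ have a common binomial law with mean between $s/8$ and $s/4$. By Chebyshev's inequality,

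$$
EB=\Pr(s/16\le n_1\le s)\ge\tfrac12.
$$

Given $n_j=j$, the other counts still have a common law, so $E(B\mid n_j=j)\le2$. Thus $EB^2\le2EB$, and $\Pr(B\ge1)\ge(EB)^2/EB^2\ge1/4$.

With probability at least $1/8$, then, the tags are distinct and some label $j\ge s/16$ occurs exactly $j$ times. Condition on such a $Y$. The posterior is a product over labels, and we answer each query from the relevant factor. The factor for label $j$ is the random target of Lemma 5 with $k=j$, independent of the other factors. A simulator for the whole posterior yields one for this factor, by generating the other factors and their starting states internally.

Lemma 5 now gives the claimed bound on average over $\varphi$, $n$, and $Y$. It therefore holds for some fixed $\varphi$. ∎

*Comment.* The theorems count rounds and queries. They do not account for communication costs, and the constants have not been optimized. Theorem 5 does not apply to algorithms that exploit a formula for the model. Finally, Theorem 4 uses the randomness of the scan. For a systematic scan out of equilibrium, our argument gives only the stationary bound plus $2n$ times the total variation distance from equilibrium, since a sweep never takes more than $2n$ rounds. We do not know whether the trace bound extends to that case.

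## REFERENCES

Anari, N., Baronio, C., Chen, C. J., Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. (2025), "Parallel Sampling via Autospeculation," arXiv:2511.07869.

Anari, N., Gao, R., and Rubinstein, A. (2024), "Parallel Sampling via Counting," in *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Austin, T. (2020), "Multi-variate Correlation and Mixtures of Product Measures," *Kybernetika*, 56, 459–499.

Chen, S., Cong, K., and Li, J. (2025), "Optimal Inference Schedules for Masked Diffusion Models," arXiv preprint.

Escobar, M. D. (1994), "Estimating Normal Means With a Dirichlet Process Prior," *Journal of the American Statistical Association*, 89, 268–277.

Han, T. S. (1975), "Linear Dependence Structure of the Entropy Space," *Information and Control*, 29, 337–368.

Leviathan, Y., Kalman, M., and Matias, Y. (2023), "Fast Inference From Transformers via Speculative Decoding," in *Proceedings of the 40th International Conference on Machine Learning*.

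Liu, H., and Yin, Y. (2022), "Simple Parallel Algorithms for Single-Site Dynamics," in *Proceedings of the 54th ACM Symposium on Theory of Computing*; arXiv:2111.04044.

Liu, J. S. (1994), "The Collapsed Gibbs Sampler in Bayesian Computations With Applications to a Gene Regulation Problem," *Journal of the American Statistical Association*, 89, 958–966.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024), "Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains," in *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Magnusson, M., Jonsson, L., Villani, M., and Broman, D. (2018), "Sparse Partially Collapsed MCMC for Parallel Inference in Topic Models," *Journal of Computational and Graphical Statistics*, 27, 449–463.

Montanari, A. (2008), "Estimating Random Variables From Random Sparse Observations," *European Transactions on Telecommunications*, 19, 385–403.

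Newman, D., Asuncion, A., Smyth, P., and Welling, M. (2009), "Distributed Algorithms for Topic Models," *Journal of Machine Learning Research*, 10, 1801–1828.

Raghavendra, P., and Tan, N. (2012), "Approximating CSPs With Global Cardinality Constraints Using SDP Hierarchies," in *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms*.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. (2025), "Block Verification Accelerates Speculative Decoding," in *International Conference on Learning Representations*; arXiv:2403.10444.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation" (with discussion), *Journal of the American Statistical Association*, 82, 528–550.

Williamson, S. A., Dubey, A., and Xing, E. P. (2013), "Parallel Markov Chain Monte Carlo for Nonparametric Mixture Models," in *Proceedings of the 30th International Conference on Machine Learning*.
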